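\documentclass[10pt,journal]{IEEEtran}

\usepackage{mathrsfs}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\overline{r}}

\begin{document}

\title{A Short Derivation of the Stopping Sets for
Relay Selection with Channel Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sleep-wake cycling sensor network, a node holding a packet sees $N$ relays wake up one
after another at i.i.d.\ locations. It pays for the time it waits, and it pays a fixed price
for probing a relay to learn the (bounded) reward on offer. For a node that keeps one probed
and one unprobed relay awake, Naveen and Kumar showed that the optimal stopping sets are given
by thresholds, and that these thresholds are the same at stages $1,\ldots,N-1$. Their proof
uses eleven lemmas and a total stochastic ordering of the reward distributions. We obtain both
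properties from a single backward induction, whose key step is that the maximum of two
non-negative numbers is at most their sum. No ordering is needed, and the thresholds come out
explicitly. The formulas also show that one boundary case of the original statement, which
compares stage $N-1$ with stage $N$, is false in general; we determine exactly when it holds.
The same thresholds apply when all the relays can be kept awake.
\end{abstract}

\begin{IEEEkeywords}
Relay selection, channel probing, optimal stopping, asset selling problem, Pandora's problem.
\end{IEEEkeywords}

\section{Introduction}
Suppose that an alarm packet is crossing a sensor network whose nodes are asleep most of the
time. The node currently holding the packet watches its neighbors wake up, and must hand the
packet to one of them. The location of a neighbor says something about how good a relay it
would be, but its true worth depends on the wireless channel, and measuring the channel costs
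energy. The node therefore keeps choosing among three actions: \emph{stop} and use the best
relay measured so far, \emph{probe} a relay that is awake, or \emph{continue} until another one
wakes up.

Naveen and Kumar \cite{NK} cast this as a Markov decision process (MDP) with $N$ stages, one
for each relay. Their main result concerns policies that keep at most one probed and one
unprobed relay awake. It says that stopping is optimal precisely when the best known reward is
at least a threshold \cite[Theorem~1]{NK}, and that the thresholds do not vary with the stage
\cite[Theorems~2 and~3]{NK}.\footnote{All references to statements in \cite{NK}, including the
correction in Section~\ref{last_stage_section}, are to the arXiv version. We have not compared
it with the journal version.} The proof first establishes monotonicity and Lipschitz properties
of the cost-to-go functions. It then proves a key set inclusion for the stochastically smallest
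reward distribution, and carries the inclusion over to the other distributions through the
stochastic order. In all, it takes eleven lemmas and six appendices.

We go in the opposite direction. We write the thresholds down first, in terms of the model
parameters, and then check them against the Bellman equation. The check takes a few lines and
uses no outside result.

\textbf{\emph{Outline and Contributions:}} Section~\ref{model_section} recalls the model and
reviews related work, and Section~\ref{mdp_section} lists the optimality equations. The whole
proof of the main result is in Sections~\ref{thresholds_section} and~\ref{main_section}. With
i.i.d.\ relay locations, bounded rewards and a fixed probing cost, as in \cite{NK}, our
contributions are as follows.
\begin{itemize}
\item We compute all the stopping sets (Theorem~\ref{main_theorem}). This gives the threshold
property at every stage, and stage independence over $k=1,\ldots,N-1$. The reward distributions
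need not be stochastically ordered.

\item Theorem~3 of \cite{NK} also asserts that, when an unprobed relay is available, the
stopping sets at stages $N-1$ and $N$ agree. We give a necessary and sufficient condition for
this, and a counterexample within the model of \cite{NK}
(Section~\ref{last_stage_section}). Every other case of \cite[Theorems~1--3]{NK} is proved here
as stated there.

\item The same idea gives the stopping sets when any number of relays may stay awake
(Theorem~\ref{general_theorem} in Section~\ref{general_section}). This case is treated only
informally in \cite{NK}. The resulting rule is known in search theory \cite{Greminger}, where
it is derived from an index theorem for bandits.
\end{itemize}
Section~\ref{conclusion_section} concludes. One proof, needed only in
Section~\ref{general_section}, is in the Appendix.

\section{System Model: Relay Selection with Probing}
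\label{model_section}
We use the model of \cite{NK}, keeping only the features that enter the proof.

\textbf{\emph{Wake-Up Process and Locations:}} A forwarder $\mathscr{F}$ has $N\ge2$ relays.
The times between successive wake-ups are i.i.d.\ with mean $\tau>0$, and the $k$-th wake-up is
called \emph{stage} $k$. The relay locations are i.i.d.\ copies of a random element $L$ of a
set $\mathcal{L}$. A relay announces its location when it wakes up.

\textbf{\emph{Rewards:}} A relay at $\ell\in\mathcal{L}$ offers a reward $R_\ell\in[0,\rb]$,
whose distribution $F_\ell$ is known and depends measurably on $\ell$. Given the locations, the
rewards of different relays are independent. Locations and rewards are independent of the
wake-up times. We write $\E_\ell$ for expectation over $R_\ell$, and $\E_L$ for expectation
over $L$.

\emph{Remark:} In \cite{NK}, $L$ is uniform on a planar forwarding region and
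$R_\ell=Z_\ell^a/P_\ell^{1-a}$. Here $Z_\ell$ is the progress towards the sink, $P_\ell$ is the
random transmit power required, and $a\in[0,1]$. The analysis there extends to families
$\{F_\ell\}$ that are totally stochastically ordered and have a smallest member. We make
neither assumption.

\textbf{\emph{Decision Problem:}} $\mathscr{F}$ learns a reward only by probing, which is
instantaneous and costs $\delta\ge0$, and it can forward only to a probed relay. If it waits
for a total time $D$, probes $M$ relays and obtains the reward $R$, its cost is
$D-\eta(R-\delta M)$, where $\eta>0$ is given. The aim is to minimize the expected cost.

\textbf{\emph{Policy Classes:}} In the \emph{restricted class} $\overline{\Pi}$, the forwarder
keeps awake the best probed relay and at most one unprobed relay. If it holds an unprobed relay
when another wakes up, it must give up one of the two. In the \emph{unrestricted class} $\Pi$,
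every relay that has woken up remains available.

\textbf{\emph{Related Work:}} For $\delta=0$ the problem is that of selling an asset with
recall of past offers \cite[Section~4.4]{Bertsekas}, an instance of the monotone case of
optimal stopping \cite{CRS}. The standard method is to guess the stopping set by looking one
step ahead, to note that the state cannot leave this set, and to show by induction that on it
the cost-to-go does not depend on the stage. Our proof follows this pattern. Naveen and Kumar
also aim at such an identity \cite[Lemma~6]{NK}, and our Lemma~\ref{above_lemma} corresponds to
their Lemmas~6 and~7 taken together. What we add is a direct way to reach it.

Costly inspection of a fixed collection of alternatives is Weitzman's Pandora problem
\cite{Weitzman}, and our threshold $\beta_\ell$ is his reservation value (truncated to
$[0,\rb]$). Kleinberg et al.\ \cite{KWW} and Choi \cite{Choi} give short proofs of Weitzman's
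rule. In particular, Choi justifies stopping by adding up the surpluses of single inspections.
The bound in our Lemma~\ref{general_lemma} is a sum of this kind, applied to a problem in which
further alternatives can be obtained by waiting.

Apart from \cite{NK}, the closest work is that of Greminger \cite{Greminger}, whose searcher
pays both to discover alternatives and to inspect them; see also Fershtman and Pavan \cite{FP}.
Our threshold $\alpha$ is, up to the same truncation, Greminger's discovery value
\cite[Eqs.~(10) and~(12)]{Greminger}. His searcher never has to give up an alternative, which
corresponds to $\Pi$ rather than $\overline{\Pi}$. He determines a complete optimal policy, and
to do so he invokes the index theorem of Keller and Oldale \cite{KO} for branching bandits. We
ask only when to stop, and this turns out to need no index theory in either class.

\section{Restricted Class $\overline{\Pi}$: The Optimality Equations}
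\label{mdp_section}
Let $b$ be the best reward found so far. The state is written $(b,F_\ell)$ if an unprobed relay
at $\ell$ is awake, and $b$ if there is none. Stopping is not possible before the first probe,
so we take $b\in[0,\rb]$ throughout.

The optimal cost-to-go functions $J_k$ are given by the following recursion
\cite[Section~III]{NK}. Stopping costs $-\eta b$. Probing does not advance the stage, and for
$k\le N$ it costs
\begin{equation}
\label{P_equn}
P_k(b,F_\ell)=\eta\delta+\E_\ell\big[J_k(\max\{b,R_\ell\})\big].
\end{equation}
For $k\le N-1$, continuing costs
\begin{align}
C_k(b)&=\tau+\E_L\big[J_{k+1}(b,F_L)\big],\label{Cb_equn}\\
C_k(b,F_\ell)&=\tau+\E_L\big[\min\{J_{k+1}(b,F_\ell),J_{k+1}(b,F_L)\}\big],
\label{CbF_equn}
\end{align}
where the minimum reflects the choice of which unprobed relay to keep. Then, for $k\le N-1$,
\begin{align}
J_k(b)&=\min\{-\eta b,\ C_k(b)\},\label{Jb_equn}\\
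J_k(b,F_\ell)&=\min\{-\eta b,\ P_k(b,F_\ell),\ C_k(b,F_\ell)\}.\label{JbF_equn}
\end{align}
At stage $N$ the continuing terms are absent, so that $J_N(b)=-\eta b$ and
$J_N(b,F_\ell)=\min\{-\eta b,P_N(b,F_\ell)\}$.

The \emph{stopping sets} collect the values of $b$ at which stopping attains the minimum: for
$k=1,\ldots,N$,
\begin{align*}
\mathcal{S}_k&=\{b: J_k(b)=-\eta b\},\\
\mathcal{S}_k^\ell&=\{b: J_k(b,F_\ell)=-\eta b\}.
\end{align*}
These are the sets defined in \cite[Section~IV]{NK}.

\section{Restricted Class $\overline{\Pi}$: Structure of the Stopping Sets}
\label{structure_section}

\subsection{The Thresholds}
\label{thresholds_section}
With $x^+=\max\{x,0\}$, define the \emph{surplus} of a relay at $\ell$ as
\begin{equation*}
h_\ell(b)=\eta\Big(\E_\ell\big[(R_\ell-b)^+\big]-\delta\Big)^+ .
\end{equation*}
This is what the option of probing that relay saves at the last stage. Indeed, since
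$\max\{b,R_\ell\}=b+(R_\ell-b)^+$,
\begin{equation}
\label{JN_equn}
J_N(b,F_\ell)=\min\{-\eta b,P_N(b,F_\ell)\}=-\eta b-h_\ell(b).
\end{equation}
Each $h_\ell$ is non-negative, non-increasing and $\eta$-Lipschitz, and it vanishes at $\rb$.
The same is then true of $\E_L[h_L(\cdot)]$. Hence there are unique
$\alpha,\beta_\ell\in[0,\rb]$ such that, for $b\in[0,\rb]$,
\begin{align}
\E_L[h_L(b)]\le\tau\ &\Longleftrightarrow\ b\ge\alpha,\label{alpha_equn}\\
h_\ell(b)=0\ &\Longleftrightarrow\ b\ge\beta_\ell.\label{beta_equn}
\end{align}

\subsection{Stopping Sets: Threshold and Stage Independence}
\label{main_section}
We treat the two sides of $\alpha$ in turn. Below $\alpha$, continuing is strictly better than
stopping.

\begin{lemma}
\label{below_lemma}
If $b<\alpha$ and $k\le N-1$, then for every $\ell$ we have
$C_k(b,F_\ell)\le C_k(b)<-\eta b$.
\end{lemma}
\begin{IEEEproof}
The first inequality is immediate from (\ref{Cb_equn}) and (\ref{CbF_equn}). Next,
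$J_{k+1}(x)\le-\eta x=J_N(x)$ for all $x\in[0,\rb]$. So $P_{k+1}\le P_N$ by (\ref{P_equn}), and
therefore $J_{k+1}(b,F_L)\le J_N(b,F_L)$. By (\ref{JN_equn}) and (\ref{alpha_equn}), this gives
$C_k(b)\le-\eta b+\tau-\E_L[h_L(b)]<-\eta b$.
\end{IEEEproof}

From $\alpha$ upwards, the relays that are still asleep are worth nothing.

\begin{lemma}
\label{above_lemma}
If $b\ge\alpha$ and $k\le N$, then for every $\ell$ we have
\begin{equation*}
J_k(b)=-\eta b\quad\mbox{and}\quad J_k(b,F_\ell)=-\eta b-h_\ell(b).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The claim holds for $k=N$ by (\ref{JN_equn}). Assume it for $k+1$, and let $b\ge\alpha$.
Substituting in (\ref{Cb_equn}) and using (\ref{alpha_equn}),
\begin{equation}
\label{first_equn}
C_k(b)=-\eta b+\tau-\E_L[h_L(b)]\ge-\eta b.
\end{equation}
Substituting in (\ref{CbF_equn}) and bounding a maximum by a sum,
\begin{align}
C_k(b,F_\ell)&=-\eta b+\tau-\E_L\big[\max\{h_\ell(b),h_L(b)\}\big]\nonumber\\
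&\ge-\eta b-h_\ell(b)+\tau-\E_L[h_L(b)]\nonumber\\
&\ge-\eta b-h_\ell(b).\label{key_equn}
\end{align}
Since (\ref{first_equn}) holds for every $b\ge\alpha$, we have $J_k(x)=-\eta x$ for all
$x\in[\alpha,\rb]$. This interval contains $\max\{b,R_\ell\}$, so
$P_k(b,F_\ell)=P_N(b,F_\ell)$. By (\ref{JN_equn}), the smaller of the first two terms in
(\ref{JbF_equn}) is then $-\eta b-h_\ell(b)$. By (\ref{key_equn}), the third term is no smaller.
\end{IEEEproof}

The main result can now be read off.

\begin{theorem}
\label{main_theorem}
For $k=1,\ldots,N-1$ and every $\ell\in\mathcal{L}$,
\begin{equation*}
\mathcal{S}_k=[\alpha,\rb]\quad\mbox{and}\quad
\mathcal{S}_k^\ell=\big[\max\{\alpha,\beta_\ell\},\rb\big].
\end{equation*}
At the last stage, $\mathcal{S}_N=[0,\rb]$ and $\mathcal{S}_N^\ell=[\beta_\ell,\rb]$.
\end{theorem}
\begin{IEEEproof}
Let $k\le N-1$. By Lemma~\ref{below_lemma}, no $b<\alpha$ lies in either set. By
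Lemma~\ref{above_lemma}, every $b\ge\alpha$ lies in $\mathcal{S}_k$, and it lies in
$\mathcal{S}_k^\ell$ exactly when $h_\ell(b)=0$, that is, when $b\ge\beta_\ell$. For $k=N$, use
$J_N(b)=-\eta b$, (\ref{JN_equn}) and (\ref{beta_equn}).
\end{IEEEproof}

\emph{Discussion:} Every stopping set is an interval ending at $\rb$, which is
\cite[Theorem~1]{NK}. The formulas for $k\le N-1$ do not involve $k$, so
$\mathcal{S}_k=\mathcal{S}_{k+1}$ and $\mathcal{S}_k^\ell=\mathcal{S}_{k+1}^\ell$ for
$k\le N-2$. The first equality is \cite[Theorem~2]{NK}. The second is \cite[Theorem~3]{NK},
except for its case $k=N-1$, which we take up below.

The proof is short for two reasons. First, the candidate set in (\ref{alpha_equn}) is visibly
an interval, so no monotonicity or Lipschitz property of $J_k$ has to be proved. Second,
(\ref{key_equn}) replaces the longest argument in \cite{NK}, namely the proof in Appendix~E
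there that continuing is never strictly best at $(b,F_\ell)$ when $b\in\mathcal{S}_k$. In
words, (\ref{key_equn}) says that a new relay can add at most its own surplus to that of the
relay already held. If this surplus does not pay for the wait when $\mathscr{F}$ holds no
unprobed relay, it cannot do so when $\mathscr{F}$ holds one. Only the two numbers $h_\ell(b)$
and $h_L(b)$ are compared, and this is why the distributions need not be ordered.

\subsection{Stopping Sets: The Last Stage}
\label{last_stage_section}
Theorem~3 of \cite{NK} is stated for $k=N-1$ as well. Theorem~\ref{main_theorem} settles this
case completely:
\begin{equation}
\label{last_equn}
\mathcal{S}_{N-1}^\ell=\mathcal{S}_N^\ell
\ \Longleftrightarrow\ \beta_\ell\ge\alpha
\ \Longleftrightarrow\ \E_L[h_L(\beta_\ell)]\le\tau.
\end{equation}
The condition can fail under the assumptions of \cite{NK}.

\emph{Example:} In the reward model of \cite{NK} take $a=1$, so that $R_\ell$ equals the
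progress $Z_\ell$. Fix a location $\ell$ whose progress is below average, and choose
$\delta,\tau,\eta>0$ with
\begin{equation*}
\delta+\tau/\eta<\E_L[Z_L]-Z_\ell .
\end{equation*}
Let $b=Z_\ell$. Then $h_\ell(b)=0$, so $b\in\mathcal{S}_N^\ell$. On the other hand,
$\E_L[h_L(b)]\ge\eta(\E_L[Z_L]-b-\delta)>\tau$, so $b<\alpha$ and
$b\notin\mathcal{S}_{N-1}^\ell$.

\emph{Discussion:} In the example $\mathscr{F}$ holds two poor relays. It should wait if one
more relay is due, and stop if none is. Random rewards behave in the same way. The thresholds
$\beta_\ell$ do not depend on $\eta$, and $h_\ell$ is proportional to $\eta$. Hence, whenever
$\beta_L>\beta_\ell$ with positive probability, the condition in (\ref{last_equn}) fails for
all large $\eta$.

The discrepancy arises in \cite[Appendix~F]{NK}, where $\mathcal{S}_{k+1}=\mathcal{S}_k$ is
used for $k=N-1$ although it has been proved only for $k\le N-2$. The repair to the
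implementation in \cite[Section~IV-D]{NK} is small. Before the last stage, $\mathscr{F}$ should
stop at $(b,F_\ell)$ when $b\ge\max\{\alpha,\beta_\ell\}$, rather than when $b\ge\beta_\ell$.

\section{Unrestricted Class $\Pi$: The Same Thresholds}
\label{general_section}
The state is now $(b,\mathcal{H})$, where $\mathcal{H}$ is the finite, possibly empty, multiset
of locations of the unprobed relays. The optimal cost-to-go $J_k(b,\mathcal{H})$ is the
smallest of the following quantities \cite[Section~V]{NK}: the stopping cost $-\eta b$; for
each $\ell\in\mathcal{H}$, the probing cost
\begin{equation}
\label{genP_equn}
\eta\delta+\E_\ell\big[J_k(\max\{b,R_\ell\},\mathcal{H}\setminus\{\ell\})\big];
\end{equation}
and, if $k\le N-1$, the continuing cost
\begin{equation}
\label{genC_equn}
\tau+\E_L\big[J_{k+1}(b,\mathcal{H}\cup\{L\})\big].
\end{equation}
Put $\mathcal{S}_k^{\mathcal{H}}=\{b:J_k(b,\mathcal{H})=-\eta b\}$ and
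$\beta_{\mathcal{H}}=\max_{\ell\in\mathcal{H}}\beta_\ell$, with $\beta_\emptyset=0$. The role
of Lemma~\ref{above_lemma} is played by the following bound.

\begin{lemma}
\label{general_lemma}
If $b\ge\alpha$ or $k=N$, then
\begin{equation*}
J_k(b,\mathcal{H})\ge-\eta b-\sum_{\ell\in\mathcal{H}}h_\ell(b).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
By induction, each of the three actions costs at least the right-hand side. The details are in
the Appendix.
\end{IEEEproof}

\begin{theorem}
\label{general_theorem}
For every $\mathcal{H}$ we have
$\mathcal{S}_k^{\mathcal{H}}=[\max\{\alpha,\beta_{\mathcal{H}}\},\rb]$ for $k=1,\ldots,N-1$,
and $\mathcal{S}_N^{\mathcal{H}}=[\beta_{\mathcal{H}},\rb]$.
\end{theorem}
\begin{IEEEproof}
For $b$ in the stated interval, Lemma~\ref{general_lemma} applies and its sum is zero, so
stopping is optimal. Conversely, $\mathscr{F}$ may always stop, either at once or after probing
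one relay. Hence, at every stage,
\begin{equation}
\label{upper_equn}
J_k(b,\mathcal{H})\le-\eta b-h_\ell(b)\quad\mbox{for all }\ell\in\mathcal{H}.
\end{equation}
If $b<\beta_{\mathcal{H}}$, one of these bounds is below $-\eta b$. If $b<\alpha$ and
$k\le N-1$, then (\ref{upper_equn}) at stage $k+1$ shows that (\ref{genC_equn}) is at most
$-\eta b+\tau-\E_L[h_L(b)]<-\eta b$.
\end{IEEEproof}

\emph{Discussion:} Theorem~\ref{general_theorem} is the stopping rule of
\cite[Theorem~1]{Greminger} in the present setting. It confirms two expectations from
\cite[Section~V]{NK}: at stage $N$ the decision to stop can be made by looking one probe ahead,
and over stages $1,\ldots,N-1$ the stopping sets do not change. Comparing with
Theorem~\ref{main_theorem}, we also see that $\overline{\Pi}$ and $\Pi$ have the same stopping
sets at all states with at most one unprobed relay.

\section{Conclusion}
\label{conclusion_section}
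We derived the stopping sets of the relay selection problem of \cite{NK} by verifying two
explicit thresholds against the Bellman equation. The threshold property, and stage
independence before the last stage, follow without any ordering of the reward distributions.
The sets $\mathcal{S}_{N-1}^\ell$ and $\mathcal{S}_N^\ell$ agree exactly when
$\beta_\ell\ge\alpha$. Our argument does not decide between probing and continuing when
$b<\alpha$, and so it does not address the conjecture on probing sets in
\cite[Section~IV-C]{NK}.

\appendices

\section{Proof of Lemma~\ref{general_lemma}}
Write $\Phi(b,\mathcal{H})=-\eta b-\sum_{\ell\in\mathcal{H}}h_\ell(b)$. In this notation the
statement reads as follows.

\emph{Lemma~\ref{general_lemma}:} If $b\ge\alpha$ or $k=N$, then
$J_k(b,\mathcal{H})\ge\Phi(b,\mathcal{H})$.

\begin{IEEEproof}
We use backward induction on $k$ and, for fixed $k$, induction on the size of $\mathcal{H}$.
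The states appearing in (\ref{genP_equn}) and (\ref{genC_equn}) come earlier in this order.
They also satisfy the hypothesis of the lemma, because $b$ never decreases and probing does not
change $k$.

Stopping costs $-\eta b\ge\Phi(b,\mathcal{H})$. This covers the base case $k=N$,
$\mathcal{H}=\emptyset$, in which no other action is available.

By the induction hypothesis, and because the surpluses are non-increasing, the cost
(\ref{genP_equn}) of probing $\ell$ is at least
\begin{equation*}
\eta\delta-\eta\E_\ell\big[\max\{b,R_\ell\}\big]
-\sum_{u\in\mathcal{H}\setminus\{\ell\}}h_u(b).
\end{equation*}
The first two terms add up to at least $-\eta b-h_\ell(b)$, by the definition of $h_\ell$. So
this cost is at least $\Phi(b,\mathcal{H})$.

Continuing is available only if $k\le N-1$, and in that case $b\ge\alpha$. By the induction
hypothesis and (\ref{alpha_equn}), its cost (\ref{genC_equn}) is at least
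$\tau+\Phi(b,\mathcal{H})-\E_L[h_L(b)]\ge\Phi(b,\mathcal{H})$.
\end{IEEEproof}

\end{document}
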